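# Asymptotically Tight Bicriteria Bounds for Shortcut Edge Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $\beta k$ shortcut edges, found in polynomial time, can compete with the best $k$ shortcut edges at minimizing the weighted average shortest path distance of an undirected graph. For every constant $\beta\ge1$, we show that any constant ratio below $1+\frac1{8\beta^2-2}$ is NP-hard to achieve. We also give a randomized algorithm with expected ratio $1+\frac{1+o(1)}{8\beta^2}$ as $\beta\to\infty$, so the lower bound is tight including its leading constant. We obtain a similar threshold for the improvement in cost. Suppose that $k$ shortcuts can save a fraction $\varphi$ of the cost. Unless NP = RP, the best fraction that can be efficiently guaranteed with $\beta k$ shortcuts is $(2+o(1))\beta^2\varphi^2$, for fixed $\beta$ as $\varphi\to0$.

## 1 Introduction

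A few fast point-to-point links can greatly reduce the latency of a network. On a multi-core chip, for example, radio-frequency links can be laid over a mesh of ordinary wires. Such links are expensive, and finding their best placement is NP-hard. A designer who wants nearly optimum latency may therefore install extra links to make up for an imperfect placement, and would like to know how many are needed.

Meyerson and Tagiku [14] modeled link placement as the Average Shortest Path Distance Minimization (ASPDM) problem, in which $k$ shortcuts of length $\delta$ are added to a graph with weights on pairs of vertices. They reduced it to $k$-median with penalties and obtained a constant approximation using $2k$ shortcuts. As more shortcuts are allowed, the guarantee of their reduction tends to 4, or to 2 when $\delta=0$. For the variant 1-ASPDM, where a path may contain only one shortcut, they also approximated the improvement in cost to within $\frac e{e-1}$.

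We determine how far such guarantees can be pushed. A $(\rho,\beta)$-approximation uses at most $\beta k$ shortcuts and has cost at most $\rho$ times the optimum for $k$ shortcuts. For every fixed $\delta\ge0$, we prove the following:

1. For all constants $\beta\ge1$ and $\rho<1+\frac1{8\beta^2-2}$, a $(\rho,\beta)$-approximation is NP-hard.
2. For every $\varepsilon>0$ and all sufficiently large $\beta$, there is a randomized $(1+\frac{1+\varepsilon}{8\beta^2},\beta)$-approximation.
3. Fix $\beta\ge1$, $\varepsilon>0$ and $\varphi\in(0,\frac12)$. Given that $k$ shortcuts can save a fraction $\varphi$ of the cost, it is NP-hard to save a fraction $(2+\varepsilon)\beta^2\varphi^2$ with $\beta k$ shortcuts. In particular, the improvement has no constant approximation unless P = NP.
4. Under the same promise, a randomized algorithm saves a fraction $(2-\varepsilon)\beta^2\varphi^2$ with $\beta k$ shortcuts, provided $\varphi$ is small enough in terms of $\beta$ and $\varepsilon$.

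The randomized guarantees hold in expectation. Thus, unless NP = RP, an efficient $(1+\varepsilon)$-approximation takes $(1+o(1))\,k/\sqrt{8\varepsilon}$ shortcuts as $\varepsilon\to0$. All four results remain true if a path may contain at most two shortcuts. By contrast, $O(k\log\frac1\varepsilon)$ shortcuts suffice for 1-ASPDM.

The constant $\frac18$ has a simple origin. A route that needs two well-placed endpoints, each present with probability $\beta x$, survives with probability about $\beta^2x^2$. The loss $x-\beta^2x^2$ is at most $\frac1{4\beta^2}$. We show that semidefinite programming avoids this loss on routes that save noticeably more than half the distance, and that avoiding it on routes that save exactly half is NP-hard.

Later work on shortcut addition has considered the diameter [2, 3], the average dilation [8], and shortcuts that form a matching [6]. We know of no published improvement on the bicriteria bound of [14]. For $k$-median, the hardness factor $1+\frac2e$ of [9] was recently matched [17]. However, coverage reductions of the kind used in [9] give gaps that vanish exponentially in $\beta$. Maximizing the improvement is related to Densest $k$-Subgraph. The results we know that exclude every constant factor for that problem, such as [12, 13], assume more than P $\ne$ NP, and we do not use them.

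Several of our tools are borrowed. Our reduction combines Feige's approach to coverage [5] with the biased long code of Dinur and Safra [4] and a padding step in the spirit of Moshkovitz's fortification [15]. Our algorithm uses repeated sampling as in Young [20], the radius doubling of Lin and Vitter [11], and the Gaussian thresholds of Karger, Motwani and Sudan [10]. It controls the budget through low average correlation, as do Raghavendra and Tan [18].

## 2 Problem Formulation

We are given a connected undirected graph $G=(V,E)$ with non-negative edge lengths, and a weight $w_q\ge0$ for each ordered pair $q=(u,v)$. We write $d_{uv}$ or $d_q$ for the distance from $u$ to $v$ in $G$. The *cost* of $G$ is
$$D(G)=\sum_q w_qd_q,$$
which is the weighted average distance up to normalization. For a set $F$ of vertex pairs, $G+F$ is obtained by adding an edge of length $\delta$ for each pair in $F$. The *improvement* due to $F$ is $\Delta(F)=D(G)-D(G+F)$.

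**Problem 1 (ASPDM [14]).** *Given $G$, $w$, $\delta\ge0$ and an integer $k\ge1$, choose at most $k$ shortcuts $F$ so as to minimize $D(G+F)$.*

Throughout, $F^*$ denotes an optimum solution. For a function $X$ and a set $B$ we write $X(B)=\sum_{a\in B}X_a$. We also write $x_+=\max(x,0)$. We often use the bound $1-e^{-x}\ge\frac12\min(x,1)$ for $x\ge0$.

## 3 Preliminaries and Initial Observations

### 3.1 Constant Approximations

We need one algorithmic result as a subroutine.

**Theorem 1 ([14, Theorem 4]).** *In polynomial time one can find a star $F_0$ of at most $2k$ shortcuts with $D(G+F_0)=O(1)\cdot D(G+F^*)$.*

For 1-ASPDM, extra shortcuts are much more effective than they will turn out to be in general. There the improvement is a monotone submodular function of $F$. Each greedily added shortcut therefore removes at least a $1/k$ fraction of the excess over the optimum cost [16]. Starting from the constant approximation of [14, Corollary 2], we obtain a $(1+O(e^{-\beta}),\beta)$-approximation.

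### 3.2 Label Cover

A Label Cover instance consists of a bipartite multigraph with sides $I$ and $J$, label sets $\Sigma_I$ and $\Sigma_J$, and a map $\pi_e:\Sigma_J\to\Sigma_I$ for each edge $e$. We require the multigraph to be regular on each side. An edge $e=ij$ is satisfied if $\pi_e$ sends the label of $j$ to the label of $i$. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 2 ([1, 19]; see [5] for regularity).** *For every $\zeta>0$, it is NP-hard to distinguish value 1 from value at most $\zeta$, with label sets whose sizes depend only on $\zeta$.*

We write $\mathrm E_{j\sim i}$ for the average over the edges $e=ij$ at $i$.

**Lemma 1.** *Fix $\zeta>0$ and a rational $p=p_1/p_2\in(0,1)$. Theorem 2 remains true for instances with the following properties:*

*(a) every $g:J\to[0,T]$ satisfies $\mathrm E_i\big(\mathrm E_{j\sim i}\,g(j)-\mathrm E_j\,g(j)\big)^2\le\zeta T^2$;*

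*(b) for all $i$ and $j$, at most a $\zeta$ fraction of the edges at $i$ end at $j$;*

*(c) $p\,|I|\,p_2^{|\Sigma_I|}=|J|$.*

*Proof.* Let $h=\lceil1/\zeta\rceil$. Replace $J$ by $J^h$ and $\Sigma_J$ by $\Sigma_J^h$. For every old edge $e=ij$, position $l$ and tuple whose $l$-th entry is $j$, join $i$ to that tuple. The map of the new edge applies $\pi_e$ to the $l$-th label. Both sides remain regular, and value 1 is preserved. The value cannot increase, since we can label an old vertex $j$ by placing it at a random position of an otherwise random tuple.

For (a), let $g_l(j)$ be the mean of $g-\mathrm Eg$ over the tuples with $l$-th entry $j$. As functions of the tuple, the $g_l$ are the projections of $g-\mathrm Eg$ onto mutually orthogonal subspaces. Hence $\sum_l\mathrm E\,g_l^2\le T^2$. The quantity squared in (a) is $\mathrm E_{j\sim i}\frac1h\sum_lg_l(j)$, with the average taken in the old graph. By convexity its mean square is at most $T^2/h$.

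Now call the two sides $I_0$ and $J_0$. Make $hp_2|J_0|$ copies of each vertex of $I_0$ and $hp_1|I_0|p_2^{|\Sigma_I|}$ copies of each vertex of $J_0$. Repeat each edge between all copies of its ends. This gives (b) and (c). Averaging over copies shows that the value and (a) are preserved. □

## 4 Complexity

We now build an ASPDM instance with $\delta=0$ from an instance given by Lemma 1. Let $\Omega=\{1,\dots,p_2\}^{\Sigma_I}$. A label $\sigma\in\Sigma_I$ is *on* in $\omega\in\Omega$ if $\omega_\sigma\le p_1$. In a random $\omega$, the labels are on independently with probability $p$.

The graph $G$ is complete and has three kinds of vertices:

- a *source* $(i,\omega)$ for each element of $U=I\times\Omega$,
- a *facility* $(j,\tau)$ for each $j\in J$ and $\tau\in\Sigma_J$,
- a *sink* $(e,\omega)$ for each Label Cover edge $e$ and each $\omega\in\Omega$.

Let $e=ij$. Facility $(j,\tau)$ *covers* sink $(e,\omega)$ if $\pi_e(\tau)$ is on in $\omega$, and in that case the edge between them has length 1. All other edges of $G$ have length 2. We call $(i,\omega)$ the source of $(e,\omega)$ and give this source-sink pair weight 1. All other weights are 0.

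Let $n=|J|=p|U|$, set $k=2n$, and let $N$ be the number of sinks. Then $D(G)=2N$, and $N\ge|U|/\zeta\ge n/\zeta$ by (b). A vertex set *serves* a sink if it contains the sink's source and a facility covering the sink.

**Lemma 2.** *Suppose the Label Cover value is at most $\zeta$. A set $S$ with $a_1n$ sources and $a_2n$ facilities serves at most $\big(a_1a_2p^2+(a_2+2)\zeta^{1/4}\big)N$ sinks.*

*Proof.* Let $T=\zeta^{-1/4}$ and $S_j=\{\tau:(j,\tau)\in S\}$. At most an $a_2/T$ fraction of the sets $S_j$ have more than $T$ elements. Replace these by empty sets. By regularity, this loses at most $a_2\zeta^{1/4}N$ served sinks.

Define
$$c_{i\sigma}=\mathrm E_{j\sim i}\,|\{\tau\in S_j:\pi_e(\tau)=\sigma\}|,\qquad s_i=\sum_\sigma c_{i\sigma}=\mathrm E_{j\sim i}|S_j|\le T.$$
Label each $i$ by a $\sigma$ maximizing $c_{i\sigma}$, and each $j$ by a random element of $S_j$ if there is one. The expected fraction of satisfied edges is at least $\mathrm E_i\max_\sigma c_{i\sigma}/T$. Thus $\mathrm E_i\max_\sigma c_{i\sigma}\le T\zeta$.

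Among the sinks of source $(i,\omega)$, the fraction covered by the remaining facilities is at most
$$f(i,\omega)=\sum_{\sigma\text{ on in }\omega}c_{i\sigma}.$$
For fixed $i$, this has mean $ps_i$ and variance at most $\sum_\sigma c_{i\sigma}^2\le T\max_\sigma c_{i\sigma}$. Hence $\mathrm E|f-ps_i|\le T\sqrt\zeta=\zeta^{1/4}$.

Let $\bar s=\mathrm E_j|S_j|\le a_2$. Property (a) gives $\mathrm E|s_i-\bar s|\le\zeta^{1/4}$, so $\mathrm E|f-p\bar s|\le2\zeta^{1/4}$. Since $S$ contains an $a_1p$ fraction of the sources, the fraction of sinks still served is at most
$$\mathrm E\big[\mathbf 1_S(i,\omega)f(i,\omega)\big]\le a_1p\cdot p\bar s+2\zeta^{1/4}.\qquad\square$$

**Theorem 3.** *Fix $\beta\ge1$, a rational $p\in(0,1)$ and $\varepsilon>0$. There is a polynomial-time reduction from SAT to ASPDM with $\delta=0$, lengths in $\{1,2\}$ and weights in $\{0,1\}$, such that:*

- *if the formula is satisfiable, some star $F$ of at most $k$ shortcuts has $\Delta(F)\ge\frac p2D(G)$;*
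- *otherwise, every set $F$ of at most $\beta k$ shortcuts has $\Delta(F)\le\big(\frac{\beta^2p^2}2+\varepsilon\big)D(G)$.*

*Proof.* We use the construction above with a sufficiently small $\zeta$.

Suppose labels $\sigma_i,\tau_j$ satisfy every edge. Join by a star the $n$ facilities $(j,\tau_j)$ and the $n$ sources $(i,\omega)$ for which $\sigma_i$ is on in $\omega$. All $pN$ sinks of these sources are served, and their distances drop from 2 to 1.

Suppose instead that the value is at most $\zeta$, and let $|F|\le2\beta n$. The shortcuts have at most $4\beta n\le4\beta\zeta N$ endpoints. So the sinks that are endpoints contribute at most $8\beta\zeta N$ to $\Delta(F)$.

A path to any other sink ends with an edge of $G$. If the path is shorter than 2, this edge has length 1 and the rest of the path consists of shortcuts. Such a sink therefore saves at most 1, and it saves anything only if a single connected component of $F$ serves it.

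Let $T=\zeta^{-1/4}$. The components with at most $T$ vertices contain at most $4\beta nT$ source-facility pairs in total. By (b), each pair serves at most $\zeta N/|U|\le\zeta N/n$ sinks. These components therefore serve at most $4\beta\zeta^{3/4}N$ sinks.

A component $C$ with more than $T$ vertices has at least $(1-1/T)|C|$ edges. So the union of these components has $a_1n$ sources and $a_2n$ facilities with $a_1+a_2\le2\beta/(1-1/T)$. Hence $a_1a_2\le\beta^2/(1-1/T)^2$. Applying Lemma 2 to this union and adding the three contributions gives $\Delta(F)\le(\beta^2p^2+o(1))N$ as $\zeta\to0$. □

The reduction extends to any fixed $\delta>0$ if we multiply all lengths by a large constant $\Lambda$. The second case still holds, since longer shortcuts save less. In the first case, the saving shrinks by a factor no worse than $1-2\delta/\Lambda$.

**Corollary 1.** *Fix $\delta\ge0$, $\beta\ge1$ and $\rho<1+\frac1{8\beta^2-2}$. Unless P = NP, ASPDM has no polynomial-time $(\rho,\beta)$-approximation.*

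*Proof.* The ratio between the cost bounds in the two cases can be made arbitrarily close to $(2-\beta^2p^2)/(2-p)$. As $p\to\frac1{2\beta^2}$, this tends to $1+\frac1{8\beta^2-2}$. □

**Corollary 2.** *Fix $\delta\ge0$, $\beta\ge1$, $\varphi\in(0,\frac12)$ and $\varepsilon>0$. Given an instance with $\Delta(F^*)\ge\varphi D(G)$, it is NP-hard to find at most $\beta k$ shortcuts with improvement at least $(2+\varepsilon)\beta^2\varphi^2D(G)$. In particular, it is NP-hard to obtain any constant fraction of $\Delta(F^*)$ with $\beta k$ shortcuts.*

*Proof.* Take $p$ slightly larger than $2\varphi$. For the last claim, take $\varphi$ small. □

Both corollaries also exclude randomized algorithms with these guarantees in expectation, unless NP = RP. Indeed, cost and improvement lie between 0 and $D(G)$. By Markov's inequality, on a satisfiable formula such an algorithm would have constant probability of returning a solution that cannot exist in the unsatisfiable case.

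## 5 Replacing the Optimum by a Hub

The rest of the paper shows that the leading constants in these corollaries cannot be improved. We consider three kinds of *routes* for a pair $q=(u,v)$:

- the *direct route*, of cost $d_q$;
- the *single route* through $e=\{a,b\}$, of cost $c_{qe}=\delta+\min(d_{ua}+d_{bv},\,d_{ub}+d_{av})$;
- the *hub route* through $(a,b)\in V\times V$, of cost $c_{qab}=d_{ua}+2\delta+d_{bv}$.

Given a *hub* $H\subseteq V$ and a set $S$ of shortcuts, let $c_q(H,S)$ be the least cost among the direct route, the single routes through $S$ and the hub routes through $H\times H$. If we add $S$ and a star on $H$ to $G$, then $q$ has a path of length at most $c_q(H,S)$ with at most two shortcuts.

Meyerson and Tagiku take all endpoints of $F^*$ as a hub, and there may be $2k$ of them. Doubling the hub would cost us a factor of 4 in the constant. We show that about $k$ hub vertices suffice, with no loss in expected distance, if we also allow $O(k)$ shortcuts for single routes. Single routes will be cheap to round.

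**Lemma 3.** *For every integer $s\ge2$ there is a random pair $(H,S)$ such that $|H|\le2k$ always,*
$$\mathrm E|H|\le(1+2/s)k,\qquad \mathrm E|S|\le2s^2k,$$
*and for every pair $q$, $\mathrm E\,c_q(H,S)$ is at most the distance of $q$ in $G+F^*$.*

*Proof.* Let $P$ be the set of endpoints of $F^*$. By a component we mean a connected component of $(P,F^*)$; each has at least two vertices. Let $R$ be the union of all components with more than $s$ vertices and of a random sample of the others, each taken independently with probability $1/s$. In expectation, $R$ contains at most $2k/s$ components.

*The set $S$.* A *chain* from $a$ is a sequence $a=a_0,b_0,a_1,\dots,b_{j-1},a_j$ in $P$, with $j\ge0$, where $b_i\ne a_i$ lies in the component of $a_i$ and $a_{i+1}\ne b_i$. Its length is $\sum_{i<j}d_{b_ia_{i+1}}$. Let $\ell(a,C)$ be the least length of a chain from $a$ that ends in component $C$. Set $\lambda_a=\min_{C\subseteq R}\ell(a,C)$, which is infinite only if $R$ is empty.

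Let $S$ consist of $F^*$ and all pairs $\{a,a'\}$ such that $a'$ lies in a component $C$ with $\ell(a,C)<\lambda_a$. For fixed $a$, sort the components by $\ell(a,C)$, which does not depend on $R$. Those with $\ell(a,C)<\lambda_a$ precede the first component of $R$. Their expected number is at most $s-1$, and each has at most $s$ vertices. Thus $\mathrm E|S|\le k+2ks(s-1)\le2s^2k$.

*The hub.* Condition on $R$. If $R$ is empty, let $H=\emptyset$. Otherwise we obtain $H$ by dropping some vertices of $P\setminus R$ from $P$.

For $b\in P\setminus R$, let $\mathrm{next}(b)$ be the $y\in P\setminus\{b\}$ minimizing $\lambda_b+d_{by}+\lambda_y$. We break ties by a fixed order on the unordered pairs $\{b,y\}$. The minimized quantity is symmetric in $b$ and $y$, so the only cycles formed by these pointers have length two. For $y=\mathrm{next}(b)$, put $\mu_b=d_{by}+\lambda_y$. The definition of a chain gives, for $a\in P\setminus R$,
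$$\lambda_a=\min\{\mu_b: b\ne a\text{ in the component of }a\}.\tag{1}$$

Define, for $\lambda,\mu\ge0$,
$$f(\lambda,\mu)=\begin{cases}\lambda/(2\mu)&\text{if }\lambda<\mu,\\ 1/2&\text{if }\lambda=\mu,\\ 1-\mu/(2\lambda)&\text{if }\lambda>\mu.\end{cases}$$
This function is non-increasing in $\mu$ and satisfies
$$f(\lambda,\mu)+f(\mu,\lambda)=1,\qquad \mu f(\lambda,\mu)\le\lambda/2.\tag{2}$$
When $\lambda>\mu$, the inequality is equivalent to $(\lambda-\mu)^2\ge0$.

We drop $b$ with probability $p_b=f(\lambda_b,\mu_b)$. If $b$ and $y$ point to each other, then $\mu_b\ge\lambda_y$ and $\mu_y\ge\lambda_b$, so $p_b+p_y\le1$ by (2). In this case we make the two drops mutually exclusive. All other choices are independent.

In a component outside $R$, let $b$ and $b'$ have the two smallest values of $\mu$. By (1), $\lambda_b=\mu_{b'}$ and $\lambda_{b'}=\mu_b$, so $p_b+p_{b'}=1$. Every component outside $R$ thus loses at least one vertex in expectation. Since $|P|$ is at most $k$ plus the number of components, averaging over $R$ gives $\mathrm E|H|\le k+2k/s$.

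Still conditioning on a non-empty $R$, let $T_b$ be the distance traveled along the pointers from $b$ until $H$ is first reached. We claim that
$$\mathrm E\,T_b\le\lambda_b/2\qquad\text{for all }b\in P.\tag{3}$$
This is trivial on $R$. If $b$ lies on a two-cycle, then $\mathrm E\,T_b\le p_b\mu_b\le\lambda_b/2$. Any other $b$ is dropped independently of $T_y$, where $y=\mathrm{next}(b)$. Induction along the pointers gives
$$\mathrm E\,T_b=p_b(d_{by}+\mathrm E\,T_y)\le p_b\mu_b\le\lambda_b/2.$$

*The cost.* Fix $q=(u,v)$ and $R$. If a shortest path in $G+F^*$ has at most one shortcut, we are done because $F^*\subseteq S$. Otherwise its length is at least $d^0+2\delta$, where $d^0$ is the distance when the edges of $F^*$ have length zero. If $d^0=d_q$, we take the direct route. If not, write
$$d^0=d_{ua_0}+c+d_{b_jv},\qquad c=\sum_{i<j}d_{b_ia_{i+1}},$$
where each $a_i,b_i$ are distinct vertices of one component and $j$ is as small as possible. Minimality implies that no component is used twice. So there is a chain of length $c$ from $a_0$ to the component of $b_j$, and another from $b_j$ to the component of $a_0$.

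If $c<\max(\lambda_{a_0},\lambda_{b_j})$, then $\{a_0,b_j\}\in S$, and its single route costs at most $d^0+\delta$. Otherwise $R$ is non-empty, and (3) gives a hub route of expected cost at most
$$d_{ua_0}+\frac c2+2\delta+\frac c2+d_{b_jv}=d^0+2\delta.\qquad\square$$

## 6 A Semidefinite Relaxation

Fix an integer $s\ge100$, and let $\eta=1/s$ and $k'=(1+2\eta)k$. We assume $k\ge s$, since otherwise we can find $F^*$ by enumeration. From here on, $O(\cdot)$ hides only absolute constants.

### 6.1 The Program

A *ball* $B$ has a center $u\in V$ and a radius $r\in\{d_{ua}:a\in V\}$, and contains the vertices within distance $r$ of $u$. We write $2B$ for the set of vertices within distance $2r$ of $u$. There are at most $|V|^2$ balls.

All variables are non-negative. Variables $X_a$ and $Y_e$ indicate that $a\in H$ and $e\in S$. Variables $z_q$, $y_{qe}$ and $x_{qab}$ indicate the route taken by $q$. Variable $Z_{BB'}$ indicates that $H$ meets both $B$ and $B'$, and $W_{Ba}$ indicates that $H$ meets $B$ and contains $a$. We write $x_q(B\times B')=\sum_{a\in B,b\in B'}x_{qab}$ and
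$$\mathrm{val}_q=z_qd_q+\sum_ey_{qe}c_{qe}+\sum_{a,b}x_{qab}c_{qab}.$$
We minimize $\sum_qw_q\mathrm{val}_q$ subject to the following constraints, for all values of the free indices:
$$\sum_aX_a\le k',\qquad\sum_eY_e\le2k/\eta^2,\tag{4}$$
$$z_q+\sum_ey_{qe}+\sum_{a,b}x_{qab}=1,\tag{5}$$
$$y_{qe}\le Y_e,\qquad\sum_bx_{qab}\le X_a,\qquad\sum_ax_{qab}\le X_b,\tag{6}$$
$$Z\succeq0,\qquad Z_{BB}\le X(B),\qquad x_q(B\times B')\le Z_{BB'},\tag{7}$$
$$Z_{BB'}\le\sum_{a\in B'}W_{Ba},\qquad\sum_aW_{Ba}\le2kX(B).\tag{8}$$

The indicators of every outcome of Lemma 3 satisfy the convex constraints (5)–(8). Their expectations also satisfy (4). Hence an optimum solution, which we now fix, has
$$\sum_qw_q\mathrm{val}_q\le D(G+F^*).\tag{9}$$

As is customary, we treat this solution and the Gaussian samples below as exact. Working with polynomially many bits adds an exponentially small error, which the $\varepsilon$ in our theorems absorbs. (If $D(G+F^*)=0$, then $F_0$ already has cost zero.)

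### 6.2 Doubling the Radii

If $x_q(B\times B')\ge m$, then $X(B)X(B')\ge m^2$ by (6). We next show that doubling the balls lets us beat this product by any constant factor.

**Lemma 4.** *For every integer $L\ge2$ there is a $\theta\in(0,1/L]$ with the following property. Given $m\in(0,\theta^4]$, we can sample in polynomial time a function $\xi:V\to\mathbb R_{\ge0}$ with $\xi(V)\le26k$ such that, whenever $x_q(B\times B')\ge m$,*
$$\mathrm E\Big[\min\big(\xi(2B),\tfrac m\theta\big)\cdot\min\big(\xi(2B'),\tfrac m\theta\big)\Big]\ge Lm^2.$$

*Proof.* Let $Q(t)$ be the probability that a standard Gaussian is at least $t$, and let $\rho=1/(2L^3)$. The ratio $Q(\tau\sqrt{1-\rho})/Q(\tau)$ tends to infinity with $\tau$. Fix $\tau>0$ for which it is at least $2L$, and set $\theta=Q(\tau)$. Then $\theta\le1/L$.

Scan the balls in order of non-decreasing radius. Call $B$ *rich* if $X(B)>Lm$ or if $B$ meets at least $L$ previously selected balls. We *select* $B$ if it is not rich and its part outside the previously selected balls has $X$-mass at least $m/4$. Since $X(V)\le2k$, at most $N_0=8k/m$ balls are selected. No vertex lies in more than $L$ selected balls, as the last of them would be rich.

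Give each selected ball $A$ a standard Gaussian $g_A$. We take these to be jointly Gaussian, with covariance $Z_{AA'}/(Lm)$ for $A\ne A'$. This is possible because $Z\succeq0$ and $Z_{AA}\le Lm$. We *mark* $A$ if $g_A\ge\tau$. If more than $2\theta N_0$ balls are marked, we erase all marks.

To form $\xi$, start from $X$. Add $m$ at the center of each selected ball and a further $m/\theta$ at the center of each marked ball. Then $\xi(V)\le2k+8k+16k$.

We first bound the probability of erasing. For each selected $A$, constraint (8) gives
$$\sum_{A'\text{ selected}}Z_{AA'}\le L\sum_aW_{Aa}\le2kL^2m.$$
So the correlations of $g_A$ with the other Gaussians, which are non-negative, sum to at most $2kL$. Gebelein's inequality [7] states that $\mathrm{Cov}(f(g),f(g'))\le|\mathrm{Cov}(g,g')|\,\mathrm{Var}f(g)$ for jointly Gaussian standard $g,g'$ and square-integrable $f$. The number of marks therefore has mean at most $\theta N_0$ and variance at most $3kLN_0$. By Chebyshev's inequality, we erase with probability at most
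$$\frac{3kL}{\theta^2N_0}=\frac{3Lm}{8\theta^2}\le L\theta^2.$$

Now let $x_q(B\times B')\ge m$, so that $\xi(B),\xi(B')\ge m$. A selected ball that meets $B$ and is scanned no later than $B$ has its center in $2B$. Thus if $B$ is rich, then $\xi(2B)\ge Lm$, and we are done because $Lm\le m/\theta$. The same holds if $B'$ is rich.

Suppose neither is rich. Just after $B$ is scanned, at most $L$ selected balls meet it, and they cover all but at most $m/4$ of its $X$-mass. The same is true of $B'$. By (6), the routes in $B\times B'$ with both vertices covered have weight at least $m/2$. So there are selected balls $A$ and $A'$, possibly equal, with centers in $2B$ and $2B'$ respectively and with
$$Z_{AA'}\ge x_q(A\times A')\ge\frac m{2L^2}.$$

The correlation $\rho'$ of $g_A$ and $g_{A'}$ is then at least $\rho$. Write $g_{A'}=\rho'g_A+\sqrt{1-\rho'^2}\,g$, where $g$ is a standard Gaussian independent of $g_A$. If $g_A\ge\tau$ and $g\ge\tau\sqrt{1-\rho}$, then $g_{A'}\ge\rho'\tau+(1-\rho')\tau=\tau$. This happens with probability at least $2L\theta^2$. With probability at least $L\theta^2$, both balls are marked and the marks are not erased. In that event $\xi(2B)$ and $\xi(2B')$ are both at least $m/\theta$. □

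### 6.3 Rounding

The rounding has a parameter $\kappa\in(0,1]$, which is the share of the fractional saving that we aim to recover. Set
$$K=2^{10},\qquad\nu=\kappa/\beta^2,\qquad m=\eta^2\nu,\qquad L=104^2K/\eta^7,$$
and take $\theta$ from Lemma 4. We assume that
$$\kappa/\beta\le\min\big(\eta^5/(8K),\ \theta^4\big).\tag{10}$$
The right-hand side depends only on $\eta$. Since $\beta\ge1$, condition (10) implies $m\le\theta^4$.

Let $n_0=\lfloor(1-4\eta)\beta k\rfloor$ and $n_1=\lfloor\eta\beta k\rfloor$. Since $\eta k\ge1$, we have
$$(n_0-1)/k'\ge(1-8\eta)\beta,\qquad n_1\ge\eta\beta k/2.\tag{11}$$

We sample $\xi$ by Lemma 4 and then make the following independent draws. If the probabilities in a draw sum to less than one, it returns nothing with the remaining probability.

1. Draw $n_0$ vertices, each equal to $a$ with probability $X_a/k'$.
2. Draw two batches of $n_1$ vertices, each equal to $a$ with probability $\xi(a)/(26k)$.
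3. Draw $n_1$ shortcuts, each equal to $e$ with probability $\eta^2Y_e/(2k)$.

Let $H$ be the set of vertices drawn and $S$ the set of shortcuts drawn. Let $F$ consist of $S$ and a star on $H$. Then $|F|\le(1-\eta)\beta k$ always.

For the analysis, fix a pair $q=(u,v)$ and write $\hat c_q=c_q(H,S)$. The *weight* of a route is the value of its variable. By (6) and (11), a set of single routes of total weight $y$ is hit in step 3 with probability at least
$$1-e^{-\eta^3\beta y/4}.\tag{12}$$
Let $M(t)$ be the total weight of the single and hub routes of cost at most $t$. Then
$$\mathrm{val}_q\ge\int_0^{d_q}(1-M(t))\,dt.\tag{13}$$
Let $t_q$ be the least $t\in[0,d_q]$ with $M(t)\ge K\nu$, or $d_q$ if there is none. Above $t_q$, a crude estimate is enough.

**Lemma 5.** *Let $t_q\le t<d_q$. If $\kappa M(t)\le\frac14$, then $\Pr[\hat c_q\le t]\ge\kappa M(t)$. Otherwise $\Pr[\hat c_q\le t]\ge1-2e^{-\eta^3\beta/32}$.*

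*Proof.* Write $M=M(t)\ge K\nu$. If the single routes of cost at most $t$ have weight at least $M/2$, then (12) gives
$$\Pr[\hat c_q\le t]\ge1-e^{-\eta^3\beta M/8}\ge\min\big(\eta^3\beta M/16,\ \tfrac12\big).$$

Otherwise the hub routes of cost at most $t$ have weight at least $M/2$. Let $r$ be a weighted median of $d_{ua}$ over these routes. By (6), the vertices within $r$ of $u$ have $X$-mass at least $M/4$. So do the vertices within $t-2\delta-r$ of $v$. We use half of the draws of step 1 for each of these two sets. By (11), each half has at least $\beta k'/4$ draws, so
$$\Pr[\hat c_q\le t]\ge\big(1-e^{-\beta M/16}\big)^2\ge\min\big(\beta^2M^2/K,\ \tfrac14\big).$$

Both final bounds are at least $\min(\kappa M,\frac14)$, by (10) and $M\ge K\kappa/\beta^2$ respectively. If $\kappa M>\frac14$, then $M>\frac14$, and the exponential bounds give the second claim. □

The constant $\frac18$ arises below $t_q$.

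**Lemma 6.** $\displaystyle\mathrm E\,(t_q-\hat c_q)_+\ \ge\ \kappa\int_0^{t_q}M(t)\,dt-\Big(\frac18+O(\eta)\Big)\kappa\nu t_q.$

*Proof.* We may assume $t_q>0$. Call $(t_q-c)_+$ the *saving* of a route of cost $c$. The integral, which we denote by $\Gamma$, is the sum of weight times saving over all routes. The routes with positive saving have total weight at most $K\nu$, so $\Gamma\le K\nu t_q$. In the first two cases below we show that
$$\Pr[\hat c_q\le(1-\eta)t_q]\ge\kappa K\nu/\eta.\tag{14}$$
This gives an expected saving of at least $\kappa\Gamma$, which proves the lemma in those cases.

*Case 1: the single routes of cost at most $(1-\eta)t_q$ have weight at least $\eta\nu$.* By (12), one of them is drawn with probability at least $\eta^4\beta\nu/8$. Together with (10), this gives (14).

*Case 2: the hub routes of cost at most $(\frac12-2\eta)t_q$ have weight at least $\eta\nu$.* Group these routes by the value of $\lfloor d_{ua}/(\eta t_q)\rfloor$. There are at most $1/\eta$ groups, so one has weight at least $m$. Let $r$ and $r'$ be the largest values of $d_{ua}$ and $d_{bv}$ in that group. Then
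$$r+r'+2\delta\le(\tfrac12-\eta)t_q.$$
Let $B$ and $B'$ be the balls of radii $r$ and $r'$ around $u$ and $v$. We have $x_q(B\times B')\ge m$, and every hub route through $2B\times2B'$ costs at most $(1-2\eta)t_q$.

By (10), $\beta m/\theta\le1$. Hence, given $\xi$, the first batch of step 2 hits $2B$ with probability at least
$$1-e^{-\eta\beta\xi(2B)/52}\ge\frac{\eta\beta}{104}\min\big(\xi(2B),\tfrac m\theta\big).$$
The corresponding bound holds independently for the second batch and $2B'$. By Lemma 4, both sets are hit with probability at least
$$\Big(\frac{\eta\beta}{104}\Big)^2Lm^2=\frac{\kappa K\nu}\eta,$$
which is (14).

*Case 3: neither of the above holds.* Let $\mathcal R$ be the set of hub routes whose cost lies strictly between $(\frac12-2\eta)t_q$ and $t_q$. Let $x\le K\nu$ be their total weight and $\gamma\le(\frac12+2\eta)t_q$ their weighted average saving, with $\gamma=0$ if $x=0$. The routes described in Cases 1 and 2 contribute at most $2\eta\nu t_q$ to $\Gamma$. The remaining single routes contribute at most $K\nu\cdot\eta t_q$. Thus
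$$\Gamma\le x\gamma+(K+2)\eta\nu t_q.\tag{15}$$
If $x=0$ we are done, so assume $x>0$.

Let $x'_a$ and $x''_a$ be the weights of the routes in $\mathcal R$ whose first vertex, respectively second vertex, is $a$. Both are at most $X_a$. When a draw of step 1 returns $a$, tag it *left* with probability $x'_a/X_a$ and, independently, *right* with probability $x''_a/X_a$. A draw then receives each tag with probability $x/k'$.

For $i\ne j$, let $\mathcal E_{ij}$ be the event that draw $i$ is tagged left, draw $j$ is tagged right, and no other draw is tagged. By (10), $2n_0x/k'\le2K\kappa/\beta\le\eta$. Hence
$$\Pr[\mathcal E_{ij}]\ge(1-\eta)(x/k')^2.$$
Given $\mathcal E_{ij}$, the vertices $a$ and $b$ returned by draws $i$ and $j$ have distributions $x'/x$ and $x''/x$. The cost $c_{qab}$ is a function of $a$ plus a function of $b$, so its conditional mean is $t_q-\gamma$. The route $(a,b)$ therefore has conditional expected saving at least $\gamma$.

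Events belonging to different unordered pairs $\{i,j\}$ are disjoint. The events $\mathcal E_{ij}$ and $\mathcal E_{ji}$ may occur together. However, $c_{qab}+c_{qba}\ge2d_q\ge2t_q$, so at most one of the two routes has positive saving. We may therefore sum over ordered pairs and apply (11):
$$\mathrm E\,(t_q-\hat c_q)_+\ge n_0(n_0-1)(1-\eta)(x/k')^2\gamma\ge(1-17\eta)\beta^2x^2\gamma.$$
Finally, maximizing the quadratic in $x$ gives
$$\kappa x\gamma-(1-17\eta)\beta^2x^2\gamma\le\frac{\kappa^2\gamma}{4(1-17\eta)\beta^2}\le\Big(\frac18+O(\eta)\Big)\kappa\nu t_q.$$
Combining the last two inequalities with (15) completes the proof. □

## 7 Matching the Lower Bounds

### 7.1 Approximating Total Cost

Here we set $\kappa=1$ and let $\beta$ be large.

**Theorem 4.** *For every $\varepsilon>0$ there is a $\beta_0$ such that the following holds for all constants $\beta\ge\beta_0$ and all $\delta\ge0$. A randomized polynomial-time algorithm returns at most $\beta k$ shortcuts whose expected cost is at most*
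$$\Big(1+\frac{1+\varepsilon}{8\beta^2}\Big)D(G+F^*).$$

*Proof.* Take $\beta$ large enough that (10) holds and $\eta\beta\ge2$. We return $F\cup F_0$, where $F_0$ comes from Theorem 1. This set has at most $\beta k$ shortcuts.

Let $c^0_q\le d_q$ be the distance of $q$ in $G+F_0$, and put $\chi=2e^{-\eta^3\beta/32}$. By Lemma 5, $\Pr[\hat c_q>t]\le1-M(t)+\chi$ whenever $t_q\le t<d_q$. Using Lemma 6 and (13), we get
$$\begin{aligned}\mathrm E\min(\hat c_q,c_q^0)&\le t_q-\mathrm E\,(t_q-\hat c_q)_++\int_{t_q}^{\max(t_q,c_q^0)}\Pr[\hat c_q>t]\,dt\\&\le\mathrm{val}_q+\Big(\frac18+O(\eta)\Big)\frac{t_q}{\beta^2}+\chi c_q^0.\end{aligned}$$
Inequality (13) also gives $\mathrm{val}_q\ge(1-K\nu)t_q\ge(1-\eta)t_q$. We sum over all pairs with weights $w_q$ and apply (9) and Theorem 1:
$$\mathrm E\,D(G+F+F_0)\le\Big(1+\frac{1+O(\eta)}{8\beta^2}+O(\chi)\Big)D(G+F^*).$$
Choose $\eta$ small in terms of $\varepsilon$. For this $\eta$ we have $\beta^2\chi\to0$ as $\beta\to\infty$, which gives the claim. □

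### 7.2 Approximating Cost Improvement

Here we keep $\beta$ fixed and let $\kappa$ be small. The case $\beta=1$, with no extra shortcuts, is included.

**Theorem 5.** *For every $\beta\ge1$ and $\varepsilon>0$ there is a $\varphi_0>0$ such that the following holds for all $\varphi\in(0,\varphi_0]$ and all $\delta\ge0$. Given $\varphi$ and an instance with $\Delta(F^*)\ge\varphi D(G)$, a randomized polynomial-time algorithm returns at most $\beta k$ shortcuts $F$ with*
$$\mathrm E\,\Delta(F)\ge(2-\varepsilon)\beta^2\varphi^2D(G).$$

*Proof.* Set $\kappa=4\beta^2\varphi$. For small enough $\varphi_0$, condition (10) holds and $\kappa\le\frac14$. Only the first case of Lemma 5 then occurs. Together with Lemma 6 and (13), it gives
$$\begin{aligned}\mathrm E[d_q-\hat c_q]&=\mathrm E\,(t_q-\hat c_q)_++\int_{t_q}^{d_q}\Pr[\hat c_q\le t]\,dt\\&\ge\kappa(d_q-\mathrm{val}_q)-\Big(\frac18+O(\eta)\Big)\frac{\kappa^2}{\beta^2}d_q.\end{aligned}$$
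Summing over all pairs and using (9),
$$\mathrm E\,\Delta(F)\ge\Big(\kappa\varphi-\Big(\frac18+O(\eta)\Big)\frac{\kappa^2}{\beta^2}\Big)D(G)=(2-O(\eta))\beta^2\varphi^2D(G).$$
It remains to choose $\eta$ small in terms of $\varepsilon$. □

The routes in these two proofs, the paths through the star $F_0$, and the paths in the satisfiable case of Theorem 3 all contain at most two shortcuts. Our upper and lower bounds therefore also hold when paths are restricted to at most $h$ shortcuts, for any $h\ge2$. (When $k<s$, we enumerate to find the optimum of the restricted problem.)

## 8 Future Work

Our bounds meet asymptotically, as $\beta\to\infty$ for total cost and as $\varphi\to0$ for improvement. The constants $\beta_0$ and $1/\varphi_0$ in our analysis are very large, and we have not tried to reduce them. We have not determined the best ratio at small budgets such as $\beta=2$. In particular, our results do not decide the question from [14] of whether $k$ shortcuts suffice for a constant approximation of total cost.

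Our hard instances have arbitrary $\{1,2\}$ distances and highly non-uniform traffic. It would be useful to know whether the quadratic tradeoff persists on meshes or under uniform traffic, the cases closest to chip design.
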